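# Randomly Censored Distributed SGD: Optimal Uploads and a Separation from Client Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication censoring lets a worker withhold a gradient that has changed little. We give a censoring rule, RCSGD, that keeps the step-size of SGD up to a constant. Its upload bound depends only on the sorted sizes of the local gradient changes, whichever workers cause them. For $M$ workers and a Polyak–Łojasiewicz objective with condition number $\kappa\gtrsim\sqrt M$, it attains the minimax number of uploads, up to a universal constant, at every sample budget from that of SGD upward. The saving over censored SGD reaches a factor $\sqrt M$ even for equally smooth workers, where we prove that no deterministic rule saves more than a constant. On another class, RCSGD reduces the error by a fixed factor with $O(M+\kappa)$ uploads, while every method in which the server chooses the uploaders needs $\Omega(M\kappa)$.

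## I. Introduction

A server and $M$ workers cooperate to solve

$$\min_{x\in\mathbb R^d}F(x)=\sum_{m=1}^M F_m(x),\qquad F_m(x)=\mathbb E_{\xi_m}[f_m(x;\xi_m)],\tag{1}$$

where only worker $m$ can sample gradients of $f_m$. We count *uploads*, that is, messages from a worker to the server. Broadcasts are free.

Throughout, $L$ is the smoothness constant of $F$, $\mu$ is its Polyak–Łojasiewicz (PL) constant, and $\kappa=L/\mu$. The initial gap is at most $\Delta$, the target accuracy is $\nu$, and $S=\lceil\log_2(\Delta/\nu)\rceil$. The letters $c,C$ denote positive universal constants.

### A. Prior art

SGD with growing batches solves (1) in $O(\kappa S)$ iterations, and hence with $O(M\kappa S)$ uploads [4]. Lazy aggregation [2] lets workers skip uploads. Its convergence theory was sharpened in [3], which does not bound how often skipping occurs.

Li, Chen, Li, Wu and Ling [1] introduced the stochastic version, CSGD. Their main result, Theorem 3, assumes that $F_m$ is $L_m$-smooth. It shows that each worker uploads at most once in $D$ iterations when the step-size is $O(1/(MDL_{\max}))$. (The printed condition has $\sqrt{L_{\max}}$, because the proof uses $L_m$ where smoothness gives $L_m^2$. We quote the corrected form.) For $L_m=L/M$, this guarantees $O(D\kappa S)$ iterations and $O(M\kappa S)$ uploads. The saving is therefore relative to SGD with the same small step.

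Better bounds come from client sampling. With exact gradients, PAGE [5], [6] needs $O((M+\sqrt M\sum_mL_m/\mu)S)$ uploads. Peng, Tang and Jia [7] proved that this many oracle calls are necessary for equal $L_m$ and $\kappa\ge\sqrt M$. They list noisy oracles as an open direction. For noisy nonconvex problems, [8] obtains the factor $M^{2/3}$ under bounded variance, and $\sqrt M$ when the sampled functions are uniformly smooth. Deterministic incremental methods gain nothing from the sum structure [9].

In [5]–[9], the server chooses whose gradient to read. These results leave open what can be gained when workers inspect their gradients before deciding to speak.

Our algorithm combines two known ideas. One is threshold sampling [10], whose norm-proportional probabilities are used for client selection in [11], with every client reporting a norm in each round. The other is a hierarchy of reference points, as in dyadic counters [12] and nested variance reduction [13]. A $\sqrt M$ gain from randomization is also known in distributed counting [14].

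Our lower bounds adapt the gated chains of [15], the frontier indicator of [16], the geometric scales of [17], and the spreading of each hidden direction over many components in [7].

### B. Our contributions

We replace per-worker smoothness by *ranked smoothness*: the $j$-th largest local gradient change between $x$ and $y$ is at most $\ell_j\|x-y\|$. The worker holding rank $j$ may depend on $x$ and $y$.

**c1)** RCSGD takes $O(\kappa S)$ iterations and $O((M+\Lambda/\mu)S)$ uploads, plus an explicit noise term, where $\Lambda$ is determined by the $\ell_j$ and $L$. A self-tuned version needs no local smoothness constants and loses only a logarithmic factor.

**c2)** Censoring can beat every form of server-side client selection by a factor of order $M$. Randomization is also needed: for equally smooth workers, every deterministic protocol, including CSGD with any parameters, needs $\Omega(M\kappa S)$ uploads.

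**c3)** For $\kappa\gtrsim\sqrt M$ and a budget of $N$ samples per worker, at least that of SGD, the minimax number of uploads is

$$\Theta\!\Big(\sqrt M\,\kappa\log\frac\Delta\nu+\frac{\kappa^2\bar G^2}{\mu\nu N}\Big),\tag{2}$$

where $\bar G$ is the sum of the local noise levels. This holds in the setting of [1] with equal constants, and on a larger class. The lower bound allows local steps and messages of any length.

## II. RCSGD development

RCSGD runs in epochs of $K$ iterations, where $K\ge2$ is a power of two. Its step-size is $\alpha=1/(2L)$. For $k\ge1$, let $D^k$ be the largest power of two dividing $k$.

**Algorithm 1 (one epoch).** Given $x^0$, do the following for $k=0,\dots,K-1$.

1. The server broadcasts $x^k$ and, for $k\ge1$, the threshold
$$\tau^k=\frac{K\sigma}{D^kW^k}.\tag{3}$$
2. Worker $m$ computes the mean $\nabla_m^k$ of $B$ fresh stochastic gradients at $x^k$.
3. If $k=0$, every worker uploads $\nabla_m^0$, and $\hat\nabla^0=\sum_m\nabla_m^0$.
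4. If $k\ge1$, worker $m$ forms $h_m^k=\nabla_m^k-\nabla_m^{k-D^k}$ and draws an independent uniform $\omega_m^k\in(0,1)$. It uploads $h_m^k$ if and only if $\|h_m^k\|>\omega_m^k\sqrt{\tau^k}$. The server sets
$$\hat\nabla^k=\hat\nabla^{k-D^k}+\sum_{m\text{ uploading}}\frac{h_m^k}{p_m^k},\qquad p_m^k=\min\Big\{1,\frac{\|h_m^k\|}{\sqrt{\tau^k}}\Big\}.$$
5. The server sets $x^{k+1}=x^k-\alpha\hat\nabla^k$.

A worker computes one mini-batch per iteration and stores $O(\log K)$ vectors. A censored worker sends nothing. We write $n^k$ for the number of uploads in iteration $k$, and $\nabla^k=\sum_m\nabla_m^k$ for the uncensored SGD direction.

### A. RCSGD parameters

**The control-size $\sigma$ and the batch-size $B$.** The control-size is the mean-square gradient error that an epoch tolerates. The batch must bring the sampling noise below this level. A larger batch reduces the uploads caused by noise.

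**The budget $W^k$.** The *fixed rule* takes a constant $W^k=W$, the intended number of uploads in the epoch. The *self-tuned rule* uses the count observed so far:

$$W^k=\gamma\,(n^0+\dots+n^{k-1}),\qquad\gamma=\log_2K.$$

### B. Motivation of the censoring threshold

Each upload at iteration $k$ accounts for a variance of at most $\tau^k$. That error stays in the estimate for $D^k$ iterations. Under the fixed rule, (3) makes the product the same for all uploads.

**Lemma 1 (Error and uploads).** Under either rule,

$$\sum_{k=0}^{K-1}\mathbb E\|\hat\nabla^k-\nabla^k\|^2\le K\sigma\,\mathbb E\sum_{k=1}^{K-1}\frac{n^k}{W^k}.$$

The lemma uses no smoothness. The server can thus control the error by counting messages.

## III. Theoretical results

All methods start at the origin. Proofs are in the appendices.

**Assumption 1 (Aggregate smoothness and noise).** The gradient $\nabla F$ is $L$-Lipschitz and $F(0)-F^*\le\Delta$. Samples are independent, and $\nabla f_m(x;\xi_m)$ has mean $\nabla F_m(x)$ and variance at most $G_m^2$.

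Put $G^2=\sum_mG_m^2$, $\bar G=\sum_mG_m$ and $M_0=\bar G^2/G^2\le M$, with $M_0=0$ if $G=0$.

**Assumption 2 (Ranked smoothness).** There is a nonzero profile $\ell_1\ge\dots\ge\ell_M\ge0$ such that, for all $x,y$, the $j$-th largest of the numbers $\|\nabla F_m(x)-\nabla F_m(y)\|$ is at most $\ell_j\|x-y\|$.

Let $\Lambda$ be the positive solution of $\phi(\Lambda)=\Lambda$, where

$$\phi(z)=\sum_{j=1}^M\min\{L,(\ell_j^2z)^{1/3}\}.$$

It exists and is unique because $\phi(z)/z$ decreases strictly from $\infty$ to $0$. The definition gives

$$\Lambda\le\min\Big\{ML,\Big(\sum_j\ell_j^{2/3}\Big)^{3/2}\Big\},\qquad \phi(z)\le\Lambda+\Lambda^{2/3}z^{1/3}.\tag{4}$$

Three profiles will be used.

- **Equal:** $\ell_j=L/M$, so $\Lambda\le\sqrt ML$. This is the assumption of [1] with equal $L_m$.
- **Sparse:** $\ell_j=L/j$ for $j\le5$ and $\ell_j=0$ otherwise, so $\Lambda\le5L$. Few gradients change between two points, although every worker may have curvature of order $L$ somewhere.
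- **Harmonic:** $\ell_j=L/j$, so $\Lambda\le6\sqrt ML$. This class contains the other two. It also contains every problem with $\sum_m\|\nabla F_m(x)-\nabla F_m(y)\|\le L\|x-y\|$, and hence every problem of [1] with $L=\sum_mL_m$.

### A. Polyak–Łojasiewicz case

**Assumption 3 (PL condition).** For some $\mu\in(0,L]$ and all $x$, we have $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$.

Fix $\nu\le\Delta/2$ and an oversampling factor $\chi\ge1$. Let $K$ be the least power of two with $K\ge3\kappa$. Run epochs $s=1,\dots,S$, each from the last point of the previous one, with

$$\sigma_s=\frac{L\Delta2^{-s}}{2K},\qquad\chi_s=\chi2^{(S-s)/2},\qquad B_s=1+\Big\lfloor\frac{\chi_sG^2}{\sigma_s}\Big\rfloor.$$

Write $A=K\Lambda/L$ and $A_s'=KM_0/\chi_s$. Let $C_0$ be a sufficiently large universal constant and $\hat x$ the final point.

**Theorem 1 (Communication saving).** Under Assumptions 1–3, the fixed rule with $W_s=C_0(M+A+A_s')$ gives $\mathbb E[F(\hat x)-F^*]\le\nu$. It takes $O(\kappa S)$ iterations and $O(\kappa S+\chi\kappa G^2/(\mu\nu))$ samples per worker. Its expected number of uploads is

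$$O\!\Big(\Big(M+\frac\Lambda\mu\Big)S+\frac{\kappa M_0}{\chi}\Big).\tag{5}$$

The self-tuned rule has the same guarantees, with $\Lambda$ replaced by $\sqrt\gamma\Lambda$ and $M_0$ by $\gamma M_0$ in (5).

On the harmonic class, $\chi=1$ keeps the iteration and sample bounds of SGD. It lowers the uploads from $O(M\kappa S)$ to $O(M\kappa+(M+\sqrt M\kappa)S)$. Taking $\chi=\sqrt M$ removes the term $M\kappa$.

**Theorem 2 (High probability).** Under Assumptions 1–3, let $\delta\in(0,1)$ and $\iota=\ln(8S/\delta)$. Use the batch-sizes $\lceil4SB_s/\delta\rceil$ and the fixed rule with

$$W_s=4\iota V_s,\qquad V_s=C_0(\iota+\sqrt\iota A+\iota A_s').$$

With probability at least $1-\delta$, we have $F(\hat x)-F^*\le\nu$, and the number of uploads is

$$O\big((M+\iota+\sqrt\iota\,\Lambda/\mu)S+\iota\kappa M_0/\chi\big).$$

For the lower bounds, a *protocol* runs for $N$ slots. In each slot, every worker chooses a point and receives one fresh stochastic gradient of its own function there. Any workers may then upload messages of any length. The messages and their senders appear on a public board.

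A worker's decisions are measurable functions of the board, its own past answers and a shared random seed. The output is a function of the board and the seed. This model includes local steps, compression and signalling by silence.

A protocol is *deterministic* if it uses no seed. It is *polling* if the board and the seed determine who uploads next. CSGD is deterministic, and the methods of [5]–[8] are polling.

**Theorem 3 (Lower bounds).** Let $M\ge2$, $\kappa\ge C$ and $\nu\le\Delta/240$. Let $d$ be large enough in terms of $M$, $N$, $\kappa$ and $\Delta/\nu$. Suppose that a protocol achieves $\mathbb E[F(\hat x)-F^*]\le\nu$ with at most $U$ expected uploads on every problem satisfying Assumptions 1–3 with a given profile.

(a) Put $\lambda_j=\min\{L,\sqrt j\,\ell_j\}$. For every profile and every $j\ge2$ with $\lambda_j\ge C\mu$,
$$U\ge c\,j\lambda_jS/\mu.$$

(b) For the harmonic profile, and for the equal profile with equal $G_m$,
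$$U+\kappa\ge\frac{c\,\kappa^2\bar G^2}{\mu\nu N},\qquad N\ge\frac{c\,\kappa\bar G^2}{M\mu\nu}.$$

(c) For a polling protocol and the sparse profile, $U\ge cM\kappa$.

(d) For a deterministic protocol and the equal profile, $U\ge cM\kappa S$.

Parts (a), (c) and (d) hold even without noise.

**Corollary 1.** For either class in (b), suppose also that $\kappa\ge C\sqrt M$ and $N\ge C(\kappa S+\kappa G^2/(\mu\nu))$. Then the minimax expected number of uploads is (2).

*Proof.* For the upper bound, take $\chi\asymp N\mu\nu/(\kappa G^2)$ in Theorem 1, or $\chi=1$ if $G=0$. For the lower bound, combine (b) with (a) for $j=M$. The latter absorbs the additive $\kappa$. ∎

For equal $G_m$, we have $\bar G^2/M=G^2$. Part (b) then shows that the requirement $N\gtrsim\kappa G^2/(\mu\nu)$ is necessary. Table I compares the protocol classes.

*Table I. Uploads without noise, for $\kappa\ge CM$.*

| | Equal | Harmonic | Sparse |
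|---|---|---|---|
| Deterministic | $\Omega(M\kappa S)$ | $\Omega(M\kappa S)$ | – |
| Polling | $O(\sqrt M\kappa S)$ [5] | $\Omega(M\kappa)$ | $\Omega(M\kappa)$ |
| RCSGD | $O(\sqrt M\kappa S)$ | $O(\sqrt M\kappa S)$ | $O(\kappa S)$ |
| Any protocol | $\Omega(\sqrt M\kappa S)$ | $\Omega(\sqrt M\kappa S)$ | – |

**Remark 1 (Other profiles).** Let $\Lambda_*=\max_jj\lambda_j$. If $\Lambda\ge\Lambda_*$, the $j$-th term of $\phi(\Lambda)$ is at most $\Lambda_*^{2/3}\Lambda^{1/3}/j$. Hence $\Lambda\le(1+\ln M)^{3/2}\Lambda_*$. By (a), the noise-free bound (5) is optimal within $O(\log^{3/2}M)$ for every profile with $\Lambda_*/\mu>\kappa+CM$.

### B. Nonconvex case

**Theorem 4 (Nonconvex case).** Under Assumptions 1 and 2, let $\nu\le L\Delta$ and $\chi\ge1$. Let $K$ be the least power of two with $K\ge5L\Delta/\nu$. Run one epoch with

$$\sigma=\frac{L\Delta}{4K},\qquad B=1+\Big\lfloor\frac{\chi G^2}\sigma\Big\rfloor,\qquad W=C_0\Big(M+\frac{K\Lambda}L+\frac{KM_0}\chi\Big).$$

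A uniformly chosen $\hat x$ among $x^0,\dots,x^{K-1}$ satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\nu$. The expected number of uploads is $O(M+(\Lambda+LM_0/\chi)\Delta/\nu)$.

The lower bounds carry over. On a PL problem with $\mu=120\nu/\Delta$, the guarantee $\mathbb E\|\nabla F(\hat x)\|^2\le\nu$ implies an expected gap of at most $\Delta/240$. So Theorem 3 applies with $\kappa\asymp L\Delta/\nu$ and $S\asymp1$.

In particular, on noise-free sparse problems with $\nu\le cL\Delta$, RCSGD needs $O(M+L\Delta/\nu)$ uploads. Every polling protocol needs $\Omega(ML\Delta/\nu)$.

## IV. Conclusions and discussions

A random threshold applied to dyadic gradient differences saves uploads without changing the order of the step-size. On the harmonic class, its worst-case cost cannot be matched by server-side selection or by a deterministic trigger.

Several limits remain. Our guarantees bound the total number of uploads and do not enforce the per-worker spacing of [1]. The lower bounds require high dimension and oracle access to the local functions. The polling bound lacks the factor $S$. For $\kappa\ll\sqrt M$, the term $MS$ in (5) can be reduced in the noise-free setting of [7]. We have not optimized constants or run experiments.

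## Appendix A. Supporting lemmas

We use the following consequence of [18, Theorem 3.4]. Suppose a Hilbert-space martingale starts at zero, has increments of norm at most $a$, and has conditional variances summing to at most $b^2$. Then its final value $Z$ satisfies

$$\mathbb P(\|Z\|\ge r)\le2\exp\Big(-\frac{r^2}{2(b^2+ar/3)}\Big).\tag{6}$$

*Proof of Lemma 1.* Let $I_m^k$ indicate an upload. Put $\zeta_m^k=(I_m^k/p_m^k-1)h_m^k$, with $\zeta_m^k=0$ if $h_m^k=0$. Then $\|\zeta_m^k\|=|I_m^k-p_m^k|\sqrt{\tau^k}$.

In each iteration, reveal the mini-batches first and then the $\omega_m^k$ one at a time. The $\zeta_m^k$ are martingale differences with norm at most $\sqrt{\tau^k}$ and conditional variance at most $p_m^k\tau^k$. Unrolling step 4 clears the binary digits of $k$ one by one, so

$$\hat\nabla^k-\nabla^k=\sum_{i\ge1:\ i\le k<i+D^i}\ \sum_m\zeta_m^i.\tag{7}$$

Each $\zeta_m^i$ appears for $D^i$ values of $k$. By orthogonality, the total mean-square error is at most $\mathbb E\sum_iD^i\tau^in^i$. Substituting (3) proves the lemma. ∎

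Put $e^k=\hat\nabla^k-\nabla F(x^k)$. Smoothness, the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $\alpha L=1/2$ give

$$F(x^{k+1})\le F(x^k)-\frac\alpha2\|\nabla F(x^k)\|^2-\frac\alpha4\|\hat\nabla^k\|^2+\frac\alpha2\|e^k\|^2.\tag{8}$$

Summing yields

$$P^k:=\frac1{K\sigma}\sum_{i<k}\|\hat\nabla^i\|^2\le\frac{4(F(x^0)-F^*)}{\alpha K\sigma}+\frac2{K\sigma}\sum_{i<k}\|e^i\|^2.\tag{9}$$

**Lemma 2 (Uploads along a path).** Let $V^k=\sum_{i=1}^k\sum_mp_m^i$, $\bar W=\max_iW^i$ and $A=K\Lambda/L$. There is a random variable $Y\ge0$ with $\mathbb EY\le12K\bar G^2/(\sigma B)$ such that, for all $k<K$,

$$V^k\le3A+3A^{2/3}(\bar WP^k)^{1/3}+(\bar WY)^{1/2}.$$

*Proof.* Let $\varepsilon_m^i=\nabla_m^i-\nabla F_m(x^i)$. Split $h_m^i$ into a difference of exact gradients and two noise terms, and use $\min\{1,a+b\}\le\min\{1,a\}+b$.

The noise terms contribute at most $(\bar WY)^{1/2}$ to $V^k$, where

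$$Y=\frac1{K\sigma}\Big(\sum_{i=1}^{K-1}\sqrt{D^i}\sum_m\big(\|\varepsilon_m^i\|+\|\varepsilon_m^{i-D^i}\|\big)\Big)^2.$$

Exactly $K/(2D)$ indices have $D^i=D$, so $\sum_i\sqrt{D^i}\le1.71K$. Minkowski's inequality gives the bound on $\mathbb EY$.

For the exact differences, sort the workers separately in each iteration and apply Assumption 2. The intervals $[i-D,i)$ with $D^i=D$ are disjoint. Therefore

$$\sum_{i\le k:\,D^i=D}\|x^i-x^{i-D}\|\le\alpha\sum_{i<k}\|\hat\nabla^i\|\le\alpha K\sqrt{\sigma P^k}.$$

Rank $j$ thus contributes, over these indices, at most

$$\frac K{2D}\min\{1,b_jD^{3/2}\},\qquad b_j=\frac{\ell_j}L\sqrt{\frac{\bar WP^k}K}.$$

Sum over powers of two, splitting at $D=b_j^{-2/3}$. Both parts are geometric, and the total is at most $K\min\{1,3b_j^{2/3}\}$. The sum over $j$ is at most $(3K/L)\,\phi(L\bar WP^k/K)$. Now apply (4). ∎

**Lemma 3 (One epoch).** Suppose that

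$$\mathbb E[F(x^0)-F^*]\le8\alpha K\sigma,\qquad B\ge G^2/\sigma,\qquad A'\ge K\bar G^2/(\sigma B).$$

Let $\bar U$ be the expected number of uploads. The fixed rule with $W\ge C_0(M+A+A')$ has $\bar U\le W$. The self-tuned rule has $\bar U\le C(M+\sqrt\gamma A+\gamma A')$. In both cases, $\sum_k\mathbb E\|e^k\|^2\le4K\sigma$.

*Proof.* Put $r=\mathbb E\sum_{k\ge1}n^k/W^k$. Lemma 1 and the batch condition give

$$\sum_k\mathbb E\|e^k\|^2\le2K\sigma(1+r).$$

By (9), $\mathbb EP^K\le36(1+r)$. Set $w=(1+r)\,\mathbb E\bar W$. For $\eta\in(0,1]$, Lemma 2 and the inequalities of Hölder and Young give

$$\bar U\le M+3A+3A^{2/3}(36w)^{1/3}+(12A'w)^{1/2}\le M+\eta w+C\Big(\frac A{\sqrt\eta}+\frac{A'}\eta\Big).$$

For the fixed rule, $r\le\bar U/W$, so $w\le W+\bar U$. With $\eta=1/4$ and $C_0$ large, we get $\bar U\le W/2+(W+\bar U)/4$. Hence $\bar U\le W$ and $r\le1$.

For the self-tuned rule, let $U^k=n^0+\dots+n^k$. We have $n^k\le M\le U^{k-1}$, and $z\le\log_2(1+z)$ on $[0,1]$. Thus

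$$\sum_{k\ge1}\frac{n^k}{U^{k-1}}\le\log_2\frac{U^{K-1}}M\le\gamma.$$

This gives $r\le1$ and $w\le2\gamma\bar U$. Take $\eta=1/(4\gamma)$. ∎

## Appendix B. Proofs of Theorems 1, 2 and 4

**Proof of Theorem 1.** We have $8\alpha K\sigma_s=\Delta2^{-(s-1)}$. Suppose the expected gap at the start of epoch $s$ is at most this value. Since $(1-\alpha\mu)^K\le e^{-3/2}<1/4$, inequality (8) and Assumption 3 give

$$F(x^K)-F^*\le\frac14(F(x^0)-F^*)+\frac\alpha2\sum_k\|e^k\|^2.\tag{10}$$

By Lemma 3, the expected gap at the end is at most $4\alpha K\sigma_s=\Delta2^{-s}$. Induction proves the accuracy claim.

The upload bounds follow from Lemma 3, $K<6\kappa$ and $\sum_s1/\chi_s\le4/\chi$. Each worker draws $K\sum_sB_s\le K(S+4\chi G^2/\sigma_S)$ samples, and $\sigma_S\ge\mu\nu/24$. ∎

**Proof of Theorem 2.** Condition on a start of epoch $s$ with gap at most $8\alpha K\sigma$, where $\sigma=\sigma_s$. Put $\delta'=\delta/(4S)=2e^{-\iota}$.

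Call iteration $i$ *retained* if $V^i\le V_s$. This is known before the $\omega_m^i$ are drawn. Define $Z\in(\mathbb R^d)^K$ by letting its $k$-th component be the right side of (7), restricted to retained $i$.

Then $Z$ is the final value of a martingale with increments of norm at most $\sqrt{K\sigma/W_s}$. Its conditional variances sum to at most $K\sigma V_s/W_s=K\sigma/(4\iota)$. Each of the following events fails with probability at most $\delta'$:

1. $\|Z\|^2\le K\sigma$, by (6) and $\sqrt{W_s}\ge2\iota$.
2. The retained iterations $i\ge1$ contain at most $2V_s$ uploads, by (6) applied to the differences $I_m^i-p_m^i$.
3. $\sum_k\|\nabla^k-\nabla F(x^k)\|^2\le K\sigma$, by Markov's inequality.
4. $Y\le12A_s'$, by Markov's inequality.

Assume all four hold. If the iterations before $k$ are retained, then $\sum_{i<k}\|e^i\|^2\le4K\sigma$, and (9) gives $P^k\le40$. For large $C_0$, Lemma 2 yields

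$$V^k\le3A+3A^{2/3}(160\iota V_s)^{1/3}+(48\iota V_sA_s')^{1/2}\le V_s.$$

By induction, every iteration is retained. The epoch has at most $M+2V_s$ uploads, and (10) bounds its final gap by $\Delta2^{-s}$. A union bound over the epochs completes the proof. ∎

**Proof of Theorem 4.** Lemma 3 applies because $8\alpha K\sigma=\Delta$. It bounds the expected uploads by $W$. Summing (8) gives

$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2\Delta}{\alpha K}+4\sigma=\frac{5L\Delta}K\le\nu.\qquad∎$$

## Appendix C. Proof of Theorem 3

We build a chain of hidden targets that must be found in order. The four parts differ in how each target is divided among the workers.

**Step 1. The aggregate function.** Let $\lambda=c_1\lambda_j$ in (a) and $\lambda=c_1L$ otherwise, where $c_1$ is a small universal constant. Put $\Gamma=2\lfloor\lambda/(4\cdot10^4\mu)\rfloor$. The hypotheses give $\Gamma\ge2$ when $C$ is large. We use two choices of scales $a_1,\dots,a_T>0$.

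- *Geometric*, for (a) and (d):
$$a_t^2=\frac{\Delta(1-1/\Gamma)^{t-1}}{13\lambda\Gamma},\qquad T_0=\Gamma\Big\lfloor\log_4\frac\Delta{60\nu}\Big\rfloor\asymp\Gamma S,\qquad T=T_0+\Gamma.$$
- *Flat*, for (b) and (c): $a_t^2=6\nu/(\lambda\Gamma)$, $T_0=\Gamma/2$ and $T=\Gamma$.

In both cases $\sum_{i\ge t}a_i^2\le\Gamma a_t^2$. Write $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^{d_0}$, and put $y_t=x_t/a_t$. The block dimension $d_0$ will be large, and any further coordinates are unused.

Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let

$$\rho(y)=\frac y{\|y\|}\int_0^{\|y\|}\psi(r-3)\,dr,\qquad\rho(0)=0.$$

This map is the identity for $\|y\|\le4$, is 1-Lipschitz, and has norm at most $5$. Its second derivative is bounded independently of $d_0$.

Given *targets* $u_t$ with $\|u_t\|\le2$, set $\Psi_0=1$ and

$$\Psi_t=\psi(16\|y_t-u_t\|),\qquad\Phi_t=11+\langle u_t,\rho(y_t)\rangle\in[1,21],$$
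$$Q_t=\tfrac12\|y_t\|^2-\langle u_t,\rho(y_t)\rangle+\tfrac12\|u_t\|^2\ge0,$$
$$F=\lambda H,\qquad H=\sum_{t=1}^Ta_t^2\big[Q_t+(1-\Psi_{t-1})\Phi_t\big].$$

Then $F^*=0$, attained at $y_t=u_t$, and $F(0)\le13\lambda\sum_ta_t^2\le\Delta$. Each summand involves two adjacent blocks and has bounded Hessian, because $a_t\le a_{t-1}$. So $F$ is $C\lambda$-smooth, and hence $L$-smooth.

Say that $x$ is *near* $u_t$ if $\|y_t-u_t\|\le1/4$. If $x$ is near no target of index at least $T_0$, then

$$F(x)\ge\lambda\sum_{t>T_0}a_t^2>2\nu.\tag{11}$$

For geometric scales, this uses $1/4\le(1-1/\Gamma)^\Gamma\le1/2$.

**Step 2. The PL inequality.** Differentiation gives

$$g_t:=a_t^{-1}\nabla_{x_t}H=y_t-\Psi_{t-1}\rho'(y_t)^\top u_t+b_t(y_t-u_t),$$

where $b_t\ge0$, and $b_t=0$ if $\|y_t\|>4$. There are three cases.

- If $\|y_t\|>4$, then $\|g_t\|\ge\|y_t\|-2$ and $Q_t\le\frac12(\|y_t\|+2)^2\le\frac92\|g_t\|^2$.
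- If $\|y_t\|\le4$ and $\Psi_{t-1}=1$, then $\|g_t\|\ge\|y_t-u_t\|$ and $Q_t\le\frac12\|g_t\|^2$.
- Otherwise $Q_t\le18$.

It follows that

$$H\le\tfrac92\|\nabla H\|^2+39\sum_{i:\,\Psi_{i-1}<1}a_i^2.$$

If the last sum is nonempty, let $t$ be the least index with $\Psi_t<1$. One of the first two cases applies to $t$, so $\|g_t\|\ge1/16$. The sum is then at most $\Gamma a_t^2\le256\Gamma\|\nabla H\|^2$. Hence $H\le10^4\Gamma\|\nabla H\|^2$, which gives Assumption 3.

**Step 3. The local functions.** For geometric scales, let $\Theta_t=1$. For flat scales, let

$$\beta_i=\psi(8\|y_i-u_i\|),\qquad\Theta_t=\psi\Big(4\sum_{i\ge t}\beta_i^2\Big).$$

Take weights $w_m\ge0$ summing to $1$. Take *shares* $v_{t,m}$, possibly depending on the sample, with $\sum_m\mathbb E_{\xi_m}v_{t,m}=u_t$. Define

$$f_m=w_mF-\lambda\sum_ta_t^2\,\Theta_t\Psi_{t-1}\langle v_{t,m}-w_mu_t,\rho(y_t)\rangle.\tag{12}$$

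Then $\sum_mF_m=F$. We call the target and shares of index $t$ *link* $t$.

For flat scales, the functions $\Theta_t\Psi_{t-1}$ have disjoint supports, because $\beta_i=1$ on the support of $\Psi_i$. Their first two derivatives in $y$ are bounded by universal constants. Indeed, $q=\sum_{i\ge t}\beta_i^2$ has a bounded block-diagonal Hessian and $\|\nabla q\|^2\le Cq$, while $\Theta_t$ vanishes for $q\ge1/2$. Consequently, for both choices of scales,

$$\|\nabla^2f_m\|\le C\lambda\big(w_m+\max_t\|v_{t,m}\|\big).\tag{13}$$

Let $O_t$ be the gradient oracle obtained from (12) by replacing $\Psi_i$ and $\beta_i$ with zero for all $i\ge t$. In it $\Theta_t=1$, and $u_t$ cancels. Its answers to worker $m$ therefore depend only on $u_1,\dots,u_{t-1}$ and $v_{1,m},\dots,v_{t,m}$.

The oracle $O_t$ is exact at points near no target of index at least $t$. For $t\ge2$, it agrees with $O_{t-1}$ at points not near $u_{t-1}$.

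**Step 4. Stages.** In (a)–(c), the links will be independent, with $u_t\sim\mathcal N(0,I/d_0)$. The required norm bounds will hold with probability at least $0.99$ for large $d_0$. We then call the instance *admissible*.

Treat the output as a query of worker 1 in slot $N+1$. Let $i_0=1$, and let $i_t$ be the first slot with a query near a target of index at least $t$. *Stage* $t$ consists of slots $i_{t-1},\dots,i_t-1$. It is *completed* if $i_t<\infty$. Let $J_t$ be the set of workers that upload during it.

Fix $t$, slots $i\le i'$, a set $J$ and a worker $m$. Replay the protocol with $O_{t-1}$ before slot $i$. From slot $i$ on, use $O_t$ and mute all workers outside $J$. Let $z$ be the query of worker $m$ in slot $i'$.

The point $z$ is a function of the seed, the earlier links, and the link-$t$ shares used by $J\cup\{m\}$ in slots $i,\dots,i'-1$. It equals the true query whenever $(i_{t-1},i_t,J_t)=(i,i',J)$. Call the tuple *uninformed* if, given these data, $u_t$ is Gaussian with covariance at least $I/(2d_0)$.

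Such a Gaussian has density at most $(d_0/\pi)^{d_0/2}$. A ball of radius $1/4$ has volume at most $(2\pi e/d_0)^{d_0/2}4^{-d_0}$, and so has probability at most $(e/8)^{d_0/2}$. The number of tuples does not depend on $d_0$. By a union bound, for large $d_0$ the following hold with probability at least $0.99$:

- no replay for stage $t$ is near a target of index above $t$;
- no uninformed replay for stage $t$ is near $u_t$.

By (11) and Markov's inequality, on an admissible instance the stages $1,\dots,T_0$ are completed with probability at least $1/2$. Let $\mathcal E$ be the event that the instance is admissible, these stages are completed, and both properties above hold. Then $\mathbb P(\mathcal E)\ge0.48$. On $\mathcal E$, no tuple that ends a stage is uninformed.

**Step 5. Proof of (a).** For $m\le j$, take $w_m=1/j$ and independent shares $v_{t,m}\sim\mathcal N(0,I/(jd_0))$, fixed in advance. All other weights and shares are zero. Admissibility means $\|u_t\|\le2$ and $\|v_{t,m}\|\le2/\sqrt j$. By (13), the $j$ nonzero functions are then $\ell_j$-smooth, so Assumption 2 holds.

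A tuple with $|J|+1\le j/2$ is uninformed. On $\mathcal E$, we thus have $|J_t|\ge\lfloor j/2\rfloor\ge j/3$ for all $t\le T_0$. This gives $U\ge cjT_0$, proving (a).

**Step 6. Proof of (b).** We may assume $\bar G>0$. Take

$$w_m=G_m/\bar G,\qquad v_{t,m}=w_m(u_t+\xi_t),\qquad\xi_t\sim\mathcal N(0,\theta^2I/d_0),$$

with fresh noise for every query. Then $F_m=w_mF$, which has the required profile.

By the disjoint supports in Step 3, the gradient variance of worker $m$ is at most $C\lambda^2a_1^2w_m^2\theta^2\le C'\mu\nu w_m^2\theta^2$. So $\theta^2=c\bar G^2/(\mu\nu)$ satisfies Assumption 1.

After $r$ noisy shares, the conditional covariance of $u_t$ is at least $I/(d_0(1+r/\theta^2))$. On $\mathcal E$, for all $t\le T_0$, we therefore have

$$\min\{|J_t|+1,M\}\,(i_t-i_{t-1})>\theta^2.$$

The stage lengths sum to at most $N$. This gives $N\ge\theta^2T_0/M$. By Cauchy–Schwarz, it also gives $\sum_{t\le T_0}(|J_t|+1)\ge\theta^2T_0^2/N$. Since $c\kappa\le T_0\le\kappa$, both claims follow.

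**Step 7. Proof of (c).** Take $w_1=1$ and all other weights zero. For each $t$, choose a uniformly random pair of *holders*. They receive independent fixed shares with law $\mathcal N(0,I/(2d_0))$, and the other shares are zero. Admissibility means that all targets and shares have norm at most $2$.

At any point, at most one term of the sum in (12) has nonzero gradient. Between two points, only worker 1 and at most four holders can therefore have a gradient change. Together with (13), this gives the sparse profile.

Apply Step 4 conditionally on the holders. A tuple is uninformed if $J\cup\{m\}$ misses a holder. On $\mathcal E$, some holder thus uploads in each stage $t\le T_0$.

Consider the *null run*, which uses $O_t$ throughout with all link-$t$ shares set to zero. Start counting at its first slot with a query near $u_{t-1}$, or at slot 1 if $t=1$. Let $P_t$ consist of the first $\lfloor M/100\rfloor$ distinct workers polled from then on, or all of them if there are fewer. Ties are broken by index.

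The set $P_t$ is independent of link $t$, so it contains a holder with probability at most $1/50$. By Markov's inequality, with probability at least $0.96$, at least half of the sets $P_1,\dots,P_{T_0}$ contain no holder of their link.

On $\mathcal E$, the null run agrees with the true run through the queries of slot $i_{t-1}$, and its count starts in that slot. During stage $t$, non-holders get the same answers in both runs as long as the boards agree. Since the protocol is polling, the polled sets agree up to and including the first slot of the stage that polls a holder.

If $P_t$ contains no holder, it follows that $|J_t|>M/100$. Hence $U\ge0.44\,T_0M/200\ge cM\kappa$.

**Step 8. Proof of (d).** Take $w_m=1/M$ and $v_{t,m}=2z_{t,m}/M$, with unit vectors $z_{t,m}$. Then $\|u_t\|\le2$, and (13) gives the equal profile.

Let $R_t$ be the run that uses $O_t$ throughout. Let $k_t$ be its first slot with a query near $u_t$, and put $k_0=1$. Whatever link $t$ is, $R_t$ agrees with $R_{t-1}$ through the queries of slot $k_{t-1}$. We choose the links in order so that:

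(∗) Either $k_t=\infty$, or $k_{t-1}<k_t$ and more than $M/4$ workers upload in slots $k_{t-1},\dots,k_t-1$ of $R_t$.

This suffices. The true run is $R_T$, since $\Psi_T$ does not occur in (12). By (∗), it agrees with each $R_t$ through the queries of slot $k_t$. By (11), some $k_t$ with $t\ge T_0$ is finite. So there are more than $MT_0/4$ uploads.

To choose link $t$, first draw $z_m=z_{t,m}$ independently and uniformly from the unit sphere. Let $k^*$ be the first slot by whose end more than $M/4$ distinct workers have uploaded, counting from slot $k_{t-1}$. Put $k^*=N+1$ if there is none. Let $J$ be the counted workers that uploaded before $k^*$, and $J'$ the other workers that upload in slot $k^*$. Then $|J|\le M/4$.

Fix a value of $(k^*,J,J')$ that has probability at least $p=3^{-M}/(N+1)$. By Fubini's theorem, we can fix $(z_m)_{m\in J}$ so that its conditional probability is at least $p$.

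On this event, the board before slot $k^*$ is fixed. The event says that each $m\notin J$, reading that board, stays silent from slot $k_{t-1}$ through $k^*-1$ and uploads in slot $k^*$ exactly when $m\in J'$. It is therefore a product $\prod_{m\notin J}Z_m$, in which each $Z_m$ has measure at least $p$.

Split the workers outside $J$ into two groups $I'$ and $I''$, each of size at least $M/4$. Draw independent uniform unit vectors $z'$ and $z''$. We use Lévy's concentration theorem [19]: the $1/4$-neighborhood of a spherical set of measure at least $p$ has measure tending to $1$ as $d_0\to\infty$, uniformly over such sets.

For $m\in I'$, choose $z_m\in Z_m$ as a function of $z'$, with $\|z_m-z'\|<1/4$ whenever possible. A countable dense subset of $Z_m$ makes the choice measurable. Do the same for $I''$ and $z''$. With probability tending to $1$, all these approximations succeed.

Up to slot $k^*$, each query of a worker in $J\cup I'$ depends only on $z'$. When the approximations succeed,

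$$u_t=b(z')+\frac{2|I''|}M(z''+e),\qquad\|e\|<\tfrac14,$$

for some function $b$. Such a query can then be near $u_t$ only if $z''$ lies in a ball of radius $3/4$ determined by $z'$.

That ball meets the sphere inside a cap $\{z:\langle z,v\rangle\ge\sqrt7/4\}$ with $\|v\|=1$. By Chebyshev's inequality, the cap has measure at most $16/(7d_0)$. The same argument applies to workers in $I''$.

There are at most $M(N+1)$ queries. For large $d_0$, some choice of $z',z''$ therefore leaves no query up to slot $k^*$ near $u_t$. For that choice, $k_t>k^*$, and the triple $(k^*,J,J')$ is unchanged because $z_m\in Z_m$. This proves (∗), and with it (d). ∎
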